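# Does the Smallest Probability Interval Belong to a Number or to Its Digits? A Classification for Four Types of Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Martin-Löf, computable or Schnorr randomness of a real number does not depend on how the number is written. We show that the smallest probability interval its digits are (almost) random for does: it can be $\{1/2\}$ for the binary digits of $x$ and $[0,1]$ for those of $x+1/3$. We consider all expansions in integer bases of the numbers $ax+t$, with $a>0$ and $t$ rational. We determine which sets of such expansions occur as the set in which a real is almost random for the uniform distribution. For computable, Schnorr and Church randomness, several expansions can jointly force others. For instance, if the binary expansions of $x$ and $x+1/3$ are almost random, then all of these expansions are. For Martin-Löf randomness, a set of expansions, even an infinite one, forces only what one of its members forces alone.

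**Keywords:** probability intervals · almost randomness · base invariance · Martin-Löf randomness · computable randomness · Schnorr randomness · Church randomness

## 1 Introduction

De Cooman and De Bock [8] defined what it means for a binary sequence to be random for a probability interval. Persiau, De Bock and De Cooman [14] then studied the smallest interval a sequence is *almost* random for, meaning that it is random for every slight enlargement of that interval. They kept the sequence fixed and varied the notion of randomness.

A binary sequence is also a way of writing a real number, and classically it does not matter which way we choose. Martin-Löf, computable and Schnorr randomness are independent of the base [6,7,11]. This suggests fixing the number and varying its expansion. We ask three questions:

1. When does the smallest interval of one expansion constrain that of another?
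2. How different can these intervals be otherwise?
3. Do the answers depend on the notion of randomness?

We answer them for Martin-Löf, computable, Schnorr and Church randomness, and for all expansions of $ax+t$ in integer bases, with $a>0$ and $t$ rational. An arithmetic condition on the endpoints of digit intervals accounts for every implication between almost randomness in different expansions. For the last three notions, finitely many expansions can meet this condition together. For Martin-Löf randomness, a single one has to meet it.

We know of no earlier work on these questions for smallest intervals, but there are precedents for other properties. Schmidt [15] showed that a real can be normal in exactly the bases of any given set that is closed under multiplicative dependence. Kjos-Hanssen [11] recently showed that Kolmogorov–Loveland randomness depends on the base.

Our geometric ideas come from the theory of doubling measures. The use of two binary grids shifted by $1/3$ is the well-known one-third trick; see Mei [12]. Wu [16] compared the null sets of doubling and dyadic doubling measures. Measures that are doubling on some grids but not on others, or not on the line, were built in [2,3,5] by reweighting near a grid point, and we use the same local device. One bad interval at each of a sequence of scales is enough to spoil doubling. We need a single point that meets such intervals often, in a way a betting strategy can exploit, while it stays almost random in the other expansions.

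Our argument for Martin-Löf randomness is indebted to Muchnik [13], who showed that lower semicomputable strategies cannot always be split into restricted ones. It also uses the idea of a *dynamic goal*, due to Barmpalias and Liu [4].

Section 2 introduces expansions and their randomness, and Section 3 the arithmetic condition. Sections 4, 5 and 6 take up the three questions in turn. The proofs of the theorems are in the appendices.

## 2 Grids, forecasts and randomness

**Definition 1.** A *grid* is a triple $G=(b,a,t)$, with $b\ge2$ an integer and $a>0$ and $t$ rational. The *path* of a real $x$ in $G$ is the sequence of base-$b$ digits of the fractional part of $ax+t$. The *$G$-cells* of level $n\in\mathbb N_0$ are the intervals
$$\{x: j\le b^n(ax+t)<j+1\},\qquad j\in\mathbb Z.$$

A cell $Q$ has length $|Q|$ and splits into *children* $Qd$, one for each digit $d$, numbered from left to right. We write $G_n(x)$ for the level-$n$ cell that contains $x$. The parameters of a second grid $F$ are written $b_F,a_F,t_F$.

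The cells inside one level-0 cell correspond to the finite digit strings. We define processes on cells rather than on strings. This makes no difference, because the level-0 cell of $x$ is a finite piece of information.

A *forecast* is a closed convex set $\mathcal C$ of probability vectors on the digits. For $b=2$, it is an interval of probabilities for the digit 1. A real function $T$ on the cells is a *supermartingale* for $\mathcal C$ if
$$\sum_d p(d)\,T(Qd)\le T(Q)\quad\text{for all cells $Q$ and all }p\in\mathcal C.$$
It is a *test* supermartingale if it is also non-negative and equals 1 at level 0.

**Definition 2** ([8,14] for $b=2$). In the grid $G$ and for the forecast $\mathcal C$, a real $x$ is

- *ML-random* if $T(G_n(x))$ is bounded for every lower semicomputable test supermartingale $T$;
- *C-random* if the same holds for every computable one;
- *S-random* if $\limsup_n[T(G_n(x))-\tau(n)]<0$ for every computable test supermartingale $T$ and every computable, non-decreasing, unbounded $\tau\ge0$;
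- *CH-random* if, for every recursive set of cells that contains infinitely many $G_n(x)$, all cluster points of the relative frequencies of the digits following these cells lie in $\mathcal C$.

ML-randomness implies C-randomness, which implies S-randomness and, by Lemma 1 in Appendix A, CH-randomness.

To compare different bases, we consider for rational $\kappa\ge1$ the forecast
$$\mathcal C_\kappa:=\{p: p(d)\le\kappa\,p(d')\text{ for all digits }d,d'\}.$$

**Definition 3.** The *imprecision* of $x$ in $G$ is
$$\rho_{\rm R}(x,G):=\inf\{\ln\kappa: x\text{ is R-random for $\mathcal C_\kappa$ in }G\}\in[0,\infty].$$
We call $x$ *almost R-random in $G$* if $\rho_{\rm R}(x,G)=0$, and we collect the grids for which this holds in $\mathcal A_{\rm R}(x)$.

For $b=2$ we have $\mathcal C_\kappa=[1/(1+\kappa),\kappa/(1+\kappa)]$. So $\rho_{\rm R}=0$ means that the path is almost R-random for $1/2$, and $\rho_{\rm R}=\infty$ means that it is R-random for no interval inside $(0,1)$. For ${\rm R}\in\{{\rm C,S,CH}\}$, the path has a smallest interval $I_{\rm R}$ it is (almost) random for [14, Section 5]. Then $\rho_{\rm R}$ is the largest value of $|\ln(p/(1-p))|$ on $I_{\rm R}$. In any base, almost CH-randomness is ordinary Church randomness for the uniform distribution.

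## 3 Covering one grid by others

The *root* of a grid $G$ is the least integer $\beta\geq2$ of which $b$ is a power. Two grids have the same root exactly when their bases are multiplicatively dependent. The endpoints of the $G$-cells form the set
$$E_G:=\{y\in\mathbb Q: ay+t\in\mathbb Z[1/b]\}.$$
For a finite family $\mathcal F$ of grids, let $E_\beta(\mathcal F)$ be the intersection of the sets $E_F$ over all $F\in\mathcal F$ with root $\beta$. If there are no such $F$, we let $E_\beta(\mathcal F):=\mathbb Q$.

**Definition 4.** A finite family $\mathcal F$ *covers* $G$ if $E_\beta(\mathcal F)=\emptyset$ for some $\beta$, or if $E_\beta(\mathcal F)\subseteq E_G$ for the root $\beta$ of $G$.

In particular, a single grid $F$ covers $G$ if and only if they have the same root and $E_F\subseteq E_G$. Here are some binary examples, where we name a grid by its map $ax+t$.

- The grid $x$ covers $ax+t$ exactly when $a$ and $t$ are dyadic rationals. So it covers $3x$, but neither $x/3$ nor $x+1/3$.
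- The grids $3x$ and $5x$ cover $x$ together, although neither does so alone.
- The grids $x$ and $x+1/3$ have no endpoints in common, so together they cover every grid in every base.

We call a family of grids *closed* if it contains every grid covered by one of its finite subfamilies. We call it *singly closed* if it contains every grid covered by one of its members.

Covering is transitive. Indeed, if $\mathcal F$ covers every member of $\mathcal F'$, then either some $E_\beta(\mathcal F)$ is empty, or $E_\beta(\mathcal F)\subseteq E_\beta(\mathcal F')$ for all $\beta$. The grids covered by the finite subfamilies of a given family therefore form a closed family. Likewise, those covered by its members form a singly closed family.

## 4 When does one expansion constrain another?

Covering gives a linear bound on the imprecision.

**Theorem 1.** *Suppose that the finite family $\mathcal F$ covers $G$. Then there is a constant $K$ such that, for every real $x$ and every ${\rm R}\in\{{\rm C,S,CH}\}$,*
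$$\rho_{\rm R}(x,G)\le K\max_{F\in\mathcal F}\rho_{\rm R}(x,F).$$
*If $\mathcal F$ has only one member, the same holds for ${\rm R}={\rm ML}$.*

The reason is that every small $G$-cell fits inside a cell of comparable length from one of the covering grids. A bet on the former can be imitated by bets on the next few digits in the latter.

**Corollary 1.** *Let ${\rm R}\in\{{\rm C,S,CH}\}$. If the binary paths of $x$ and $x+1/3$ both have $I_{\rm R}=\{1/2\}$, then $x$ is almost R-random in every grid. If both have $I_{\rm R}\subseteq(0,1)$, then $x$ has finite imprecision in every grid.*

## 5 How different can the smallest intervals be?

Without covering there is no bound at all, and one real can show this for all uncovered grids at once.

**Theorem 2.** *For every closed family $\mathcal F$ there is a real $x$ such that, for all ${\rm R}\in\{{\rm ML,C,S,CH}\}$,*
$$\rho_{\rm R}(x,G)=0\ \text{ if }G\in\mathcal F,\qquad \rho_{\rm R}(x,G)=\infty\ \text{ if }G\notin\mathcal F.$$
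*Moreover, in every binary grid outside $\mathcal F$, the only interval $x$ is R-random for is $[0,1]$.*

To see why, take two tiny adjacent cells on opposite sides of an endpoint of a much larger cell. Their digit strings separate early, so very small biases can accumulate into a large ratio between their probabilities. In a grid where that point is not an endpoint, the same ratio shows up in a single digit.

**Corollary 2.** *For ${\rm R}\in\{{\rm C,S,CH}\}$, the families $\mathcal A_{\rm R}(x)$, $x\in\mathbb R$, are exactly the closed families.*

For example, let $\mathcal F$ consist of the grids covered by $(2,1,0)$. We obtain a real $x$ whose binary path has smallest interval $\{1/2\}$, while those of $x+1/3$ and $x/3$ have smallest interval $[0,1]$.

We can also start from the grids $(b,1,0)$, with $b$ ranging over a set of bases that is closed under multiplicative dependence. We then obtain a real that is Church random in exactly those bases. This is the counterpart of Schmidt's theorem.

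## 6 Is Martin-Löf randomness any different?

The restriction to one grid in the last sentence of Theorem 1 cannot be relaxed in any way.

**Theorem 3.** *For every singly closed family $\mathcal F$ there is a real $x$ such that*
$$\rho_{\rm ML}(x,G)=0\ \text{ if }G\in\mathcal F,\qquad \rho_{\rm ML}(x,G)=\infty\ \text{ if }G\notin\mathcal F.$$

Together with Theorem 1, this completes the classification.

**Corollary 3.** *The families $\mathcal A_{\rm ML}(x)$, $x\in\mathbb R$, are exactly the singly closed families.*

For example, the grids that do not cover $(2,1,0)$ form a singly closed family. So there is a real $x$ for which the binary paths of $3x$, $5x$, $x+1/3$ and $x+2/3$ are all almost Martin-Löf random for $1/2$, while its own binary path is Martin-Löf random for no interval inside $(0,1)$. By Theorem 1, this real is nevertheless almost computably random in every grid.

## 7 Conclusions and future work

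The smallest probability interval is a property of an expansion rather than of a number. This gives a concrete difference between randomness and almost randomness, a distinction that [14] singles out for further study. Among the grids considered here, two binary expansions certify almost computable, Schnorr or Church randomness in all the others. No finite family does so for Martin-Löf randomness.

We have not classified weak Martin-Löf and weak Church randomness, the other two notions in [14]. Nor have we treated irrational computable $a$ and $t$, for which we expect Diophantine approximation to replace the exact coincidence of endpoints.

## References

1. Ambos-Spies, K., Mayordomo, E., Wang, Y., Zheng, X.: Resource-bounded balanced genericity, stochasticity and weak randomness. STACS 1996, LNCS 1046.
2. Anderson, T.C., Hu, B.: A structure theorem on doubling measures with different bases. arXiv:2012.05778.
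3. Anderson, T.C., Phillips, D., Rudenko, A., You, K.: Infinite intersections of doubling measures, weights, and function classes. arXiv:2409.18230.
4. Barmpalias, G., Liu, L.: Irreducibility of enumerable betting strategies. arXiv:2112.14416.
5. Boylan, D.M., Mills, S.J., Ward, L.A.: Construction of an exotic measure: dyadic doubling and triadic doubling does not imply doubling. J. Math. Anal. Appl. 476 (2019).
6. Brattka, V., Miller, J.S., Nies, A.: Randomness and differentiability. Trans. Amer. Math. Soc. 368 (2016).
7. Calude, C., Jürgensen, H.: Randomness as an invariant for number representations. LNCS 812 (1994).
8. De Cooman, G., De Bock, J.: Randomness is inherently imprecise. arXiv:2103.00071.
9. De Cooman, G., Persiau, F., De Bock, J.: Randomness and imprecision: from supermartingales to randomness tests. Preprint (2023).
10. Evertse, J.-H., Schlickewei, H.P., Schmidt, W.M.: Linear equations in variables which lie in a multiplicative group. Ann. of Math. 155 (2002).
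11. Kjos-Hanssen, B.: Base dependence and lowness for Kolmogorov–Loveland randomness. arXiv:2611.39150.
12. Mei, T.: BMO is the intersection of two translates of dyadic BMO. C. R. Math. Acad. Sci. Paris 336 (2003).
13. Muchnik, An.A.: Algorithmic randomness and splitting of supermartingales. Probl. Inf. Transm. 45 (2009).
14. Persiau, F., De Bock, J., De Cooman, G.: The smallest probability interval a sequence is random for: a study for six types of randomness. arXiv:2107.07808.
15. Schmidt, W.M.: Über die Normalität von Zahlen zu verschiedenen Basen. Acta Arith. 7 (1962).
16. Wu, J.-M.: Null sets for doubling and dyadic doubling measures. Ann. Acad. Sci. Fenn. Ser. A I Math. 18 (1993).

## Appendix A

We collect some standard tools here.

A finite measure on an $F$-cell $P$ is *$\kappa$-balanced* if all subcells have positive mass and the masses of any two siblings inside $P$ differ by a factor of at most $\kappa$. A positive function is $\kappa$-balanced if it is the density of such a measure. For a function on $\mathbb R$, we require this on every $F$-cell.

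The $\kappa$-balanced probability measures on $P$ are obtained by choosing an element of $\mathcal C_\kappa$ in every subcell. They have no atoms.

Suppose that $T\ge0$ is a supermartingale for $\mathcal C_\kappa$, that $\mu$ is $\kappa$-balanced on $P$, and that $P_1,P_2,\dots$ are disjoint subcells of $P$. Then
$$\sum_jT(P_j)\mu(P_j)\le T(P)\mu(P).\tag{1}$$
For finitely many cells this follows by induction on the depth, and in general by taking a limit.

Call a test supermartingale *simple* if it is positive, rational and recursive, and its multipliers $(T(Qd)/T(Q))_d$ take finitely many values. For a fair coin, the next lemma goes back to [1].

**Lemma 1.** *A real $x$ is CH-random for $\mathcal C_\kappa$ if and only if every simple test supermartingale for $\mathcal C_\kappa$ is bounded on $x$.*

*Proof.* Let $x$ be CH-random and $T$ simple. The cells with a given multiplier $D$ form a recursive set. If $D$ is constant, then $D\le1$. Otherwise, Jensen's inequality gives $\sum_dp(d)\ln D(d)<0$ for all $p\in\mathcal C_\kappa$. If such a $D$ is used infinitely often along $x$, its total contribution to $\ln T$ therefore tends to $-\infty$. So each of the finitely many contributions is bounded above.

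Conversely, suppose that some selection has a cluster point $p$ with $p(d)>\kappa p(d')$. On the selected cells, use the multiplier $D=1+\lambda(\mathbb I_d-\kappa\mathbb I_{d'})$, and do not bet elsewhere. For small rational $\lambda>0$, this defines a simple test supermartingale, and $\ln D$ has positive expectation under $p$. It is therefore unbounded on $x$. ∎

The next lemma is the easy half of the equivalence between tests and supermartingales; compare [9].

**Lemma 2.** *Let $W_1,W_2,\dots$ be uniformly recursively enumerable sets of cells. Suppose that $\mu(\bigcup W_l)\le2^{-l}$ for every $\kappa$-balanced probability measure $\mu$ on a level-0 cell. Then no point of $\bigcap_l\bigcup W_l$ is ML-random for $\mathcal C_\kappa$.*

*Proof.* Let $T_l(P)$ be the supremum of $\mu(P\cap\bigcup W_l)$ over the $\kappa$-balanced probability measures on $P$. For a finite part of $W_l$, backward recursion shows that this quantity is a computable supermartingale. Hence the $T_l$ are uniformly lower semicomputable supermartingales.

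At level $n$ we have $T_l\le b^n2^{-l}$, and $T_l=1$ on all subcells of members of $W_l$. The sum $\sum_lT_l$, with its level-0 values raised to 1, is therefore a lower semicomputable test supermartingale that is unbounded on every such point. ∎

## Appendix B

The *maximal $F$-cells* of a bounded interval $J$ are the maximal elements among the $F$-cells contained in $J$. They partition $J$, apart from at most its endpoints. We write $\langle h\rangle_J$ for the Lebesgue average of a function $h$ over $J$.

### Proofs and additional material for Section 4

**Lemma 3.** *If $\mathcal F$ covers $G$, there are integers $C$ and $n_0$ such that every $G$-cell $Q$ of level at least $n_0$ lies in a cell $P$ of some $F\in\mathcal F$ with $|P|\le C|Q|$.*

*Proof.* Keep only the members of $\mathcal F$ whose root $\beta$ witnesses Definition 4. Let $\Lambda$ be a common power of their bases, and also of $b$ if $E_\beta(\mathcal F)\ne\emptyset$. For $k\ge0$, consider in each $F$ the cells of length $1/(a_F\Lambda^k)$. Their endpoints lie in $(q\Lambda^k)^{-1}\mathbb Z$, for a positive integer $q$ that does not depend on $k$.

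Let $M\ge1$ be a constant to be fixed below. For a sufficiently short $Q$, take the largest $k\geq0$ with $|Q|\le1/(qM\Lambda^k)$. The cells just described then have length less than $qM\Lambda|Q|/a_F$, so it suffices to show that one of them contains $Q$.

If none does, each $F$ has one of their endpoints in the interior of $Q$. That interior contains at most one point of $(q\Lambda^k)^{-1}\mathbb Z$. So these endpoints are all the same point $y\in E_\beta(\mathcal F)$. This is impossible if $E_\beta(\mathcal F)=\emptyset$.

Otherwise $y\in E_G$. Then $\Lambda^k(ay+t)$ lies in $\mathbb Z[1/\beta]$, and its denominator divides a common denominator of $a/q$ and $t$. It therefore lies in $\Lambda^{-e}\mathbb Z$, for an $e$ that does not depend on $k$ or $M$. So $y$ is an endpoint of the $G$-cells of length $1/(a\Lambda^{k+e})$. If $M\ge a\Lambda^e$, this length is at least $|Q|$, and $y$ cannot be interior to $Q$. ∎

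**Lemma 4.** *Let $\mu$ be a $\kappa$-balanced probability measure on an $F$-cell $P$, and let $A\subseteq P$ be an interval with $|A|=\alpha|P|>0$. Then $\alpha\kappa^{-4/\alpha}\le\mu(A)\le\alpha\kappa^{4/\alpha}$.*

*Proof.* A cell $j$ levels below $P$ has mass at least $\kappa^{-j}b_F^{-j}$. Both $A$ and $P\setminus A$ have at most $2(b_F-1)$ maximal cells at each depth $j$. For either set, the sum of $jb_F^{-j}$ over its maximal cells is therefore at most $2b_F/(b_F-1)\le4$.

Jensen's inequality now gives the lower bound. Applying $\kappa^{-j}\ge1-j\ln\kappa$ to the cells of $P\setminus A$ gives $\mu(A)\le\alpha+4\ln\kappa\le\alpha\kappa^{4/\alpha}$. ∎

**Proof of Theorem 1.** Take $C$ and $n_0$ from Lemma 3, and let $K:=8Cb$. For each $G$-cell $Q$ of level at least $n_0$, choose recursively a grid $F(Q)$ and a cell $P(Q)$ as in that lemma. By Lemma 4, every $\kappa$-balanced probability measure $\mu$ on $P(Q)$ satisfies
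$$\mu(Q)\ge\kappa^{-4C}/C\quad\text{and}\quad\big(\mu(Qd)/\mu(Q)\big)_d\in\mathcal C_{\kappa^K}.\tag2$$
Assume that $x$ is R-random for $\mathcal C_\kappa$ in every $F\in\mathcal F$, and let $\kappa'>\kappa^K$ be rational. It suffices to show that $x$ is R-random for $\mathcal C_{\kappa'}$ in $G$. Suppose that a test supermartingale $T$ witnesses the opposite. For ${\rm R}={\rm CH}$, we take $T$ simple and unbounded on $x$, by Lemma 1.

*The case ${\rm R}={\rm ML}$ and $\mathcal F=\{F\}$.* Here $x$ is irrational, because a recursive path is not ML-random for $\mathcal C_\kappa$. Let $Q^*:=G_{n_0}(x)$, and fix an integer $M\ge\max\{1,T(Q^*)\}$. Let $W_l$ consist of the $F$-cells contained in some $G$-cell $Q\subseteq Q^*$ with $T(Q)>2^lM$.

By (2), a $\kappa$-balanced measure on a level-0 $F$-cell either vanishes on $Q^*$, or is $\kappa'$-balanced on $Q^*$ with respect to $G$. So (1) shows that the $W_l$ satisfy the hypothesis of Lemma 2. Since $x$ is interior to each of its cells, it lies in every $\bigcup W_l$, a contradiction.

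*The cases ${\rm R}\in\{{\rm C,S,CH}\}$.* We may assume that $T$ is positive, replacing it by $(T+1)/2$ if necessary. Let $\phi_Q$ be the function that equals $T(Qd)/T(Q)-1$ on each $Qd$ and vanishes outside $Q$. Then $-1\le\phi_Q\le b-1$.

We first turn each bet into a bet in a covering grid. The set $\mathcal C_{\kappa^K}$ lies in the interior of $\mathcal C_{\kappa'}$, relative to the simplex. A non-zero vector with non-positive expectation throughout $\mathcal C_{\kappa'}$ therefore has negative expectation throughout $\mathcal C_{\kappa^K}$. By compactness and (2), there is a constant $c_0>0$ such that
$$\int\phi_Q\,d\mu\le-c_0\max|\phi_Q|$$
for all $Q$ and all $\kappa$-balanced probability measures $\mu$ on $P(Q)$.

Let $\hat\phi_Q$ be the least function above $\phi_Q$ that is constant on the $F(Q)$-cells $m$ levels below $P(Q)$ and vanishes outside $P(Q)$. It differs from $\phi_Q$ on at most $b+1$ of these cells, and by at most $2\max|\phi_Q|$. Each such cell has mass at most $(\kappa/(\kappa+1))^m$. So we can fix one $m$ such that $\int\hat\phi_Q\,d\mu\le0$ for all $Q$ and $\mu$. Then $D_Q:=1+\hat\phi_Q/2$ satisfies
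$$\int D_Q\,d\mu\le1,\qquad\tfrac12\le D_Q\le b,\qquad D_Q\ge\sqrt{1+\phi_Q}.\tag3$$

Next we distribute these bets over finitely many supermartingales. A given cell of a given grid serves as $P(Q)$ for at most $2C$ cells $Q$. Colour $Q$ by three data: the grid $F(Q)$, the level of $P(Q)$ modulo $m$, and the rank of $Q$ among the cells with the same $F(Q)$ and $P(Q)$.

For a colour $\chi$ with grid $F$ and residue $j\in\{0,\dots,m-1\}$, define $T_\chi$ on the $F$-cells as follows.

- Up to level $j$, it equals 1.
- From a cell $P$ of level congruent to $j$ to the cells $m$ levels below, it is multiplied by $D_Q$ if $P=P(Q)$ for some $Q$ of colour $\chi$. Otherwise it is unchanged.
- At the levels in between, it is given by the backward recursion $T_\chi(P')=\max_{p\in\mathcal C_\kappa}\sum_dp(d)T_\chi(P'd)$.

By (3), $T_\chi$ is a positive computable test supermartingale for $\mathcal C_\kappa$. If $T$ is simple, the $D_Q$ show only finitely many patterns of rational values on the $b_F^m$ subcells, so $T_\chi$ is simple too.

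Finally we compare capitals. Let $P_{\chi,n}$ be the largest cell in the grid of $\chi$ that contains $x$ and has length at most $|G_n(x)|$. Up to a factor of at most $2b$, caused by one unfinished block, $T_\chi(P_{\chi,n})$ is the product of the $D_Q(x)$ over all $Q$ of colour $\chi$ with $x\in P(Q)$ and $|P(Q)|>|G_n(x)|$.

Over all colours, these cells include every $Q$ with $x\in P(Q)$ and level in $[n_0,n)$. The remaining ones have $|G_n(x)|<|P(Q)|\le C|G_n(x)|$, so their number is bounded. By (3), there is thus a $c_1>0$ such that
$$\prod_\chi T_\chi(P_{\chi,n})\ge c_1\sqrt{T(G_n(x))}\quad\text{for all }n\ge n_0.$$
Hence some $T_\chi$ is unbounded on $x$. This is a contradiction for C and, by Lemma 1, for CH.

For S, we have $T(G_n(x))\ge\tau(n)-1$ infinitely often, for some $\tau$ as in Definition 2. Let $M$ be the number of colours. Then for some $\chi$ and some rational $c_2>0$,
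$$T_\chi(P_{\chi,n})\ge\tau'(n):=c_2\max\{\tau(n)-1,0\}^{1/(2M)}\quad\text{infinitely often.}$$
The level $j(n)$ of $P_{\chi,n}$ is recursive, non-decreasing and unbounded. So the function $j\mapsto\tau'(\min\{n:j(n)\ge j\})$ shows that $x$ is not S-random for $\mathcal C_\kappa$ in the grid of $\chi$, again a contradiction. ∎

### Proofs and additional material for Section 5

We use the following theorem on unit equations [10, Theorem 1.1]. *If $\Gamma$ is a finitely generated subgroup of $\mathbb Q^*$ and $c_1,\dots,c_j\in\mathbb Q^*$, then $c_1u_1+\dots+c_ju_j=1$ has only finitely many solutions in $\Gamma^j$ for which no non-empty subsum on the left vanishes.*

The first lemma supplies many points that are close to coarse endpoints in every grid of $\mathcal F$, but well inside a $G$-cell.

**Lemma 5.** *Let $\mathcal F$ be a finite family that does not cover $G$, and let $d\in\{0,b-1\}$. There is a rational $\eta>0$, and for every $N\in\mathbb N$ a rational $c>0$, with the following property. For every $m$ there are arbitrarily large $n>m$ and periodic sets $Z\subseteq\mathbb Q$ such that, with $r:=1/(ab^n)$:*

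(a) *Distinct points of $Z$ are at least $Nr$ apart. Each $F\in\mathcal F$ has a level with cells of length at least $Nr$ such that every $z\in Z$ is within $r/N$ of an endpoint of that level.*

(b) *Every $z\in Z$ is at distance at least $\eta r$ from both endpoints of $Q=G_n(z)$, and from the child $Qd$.*

(c) *Every $G$-cell $J$ of level $m$ contains at least $c|J|/r$ points of $Z$.*

*All these objects can be computed from the data they depend on.*

*Proof.* Let $\beta_1,\dots,\beta_s$ be the distinct roots that occur, with $\beta_1$ the root of $G$. As $\mathcal F$ does not cover $G$, we can find $y_i\in E_{\beta_i}(\mathcal F)$ with $y_1\notin E_G$. Let $q$ be the denominator of $ay_1+t$, and put $\eta:=1/(bq)$. We may assume that $N>1/\eta$.

Choose a positive integer $\Pi$ such that $a\Pi$ and all $a_F\Pi$ are integers. Choose an integer $M$ that is at least $a$, $N$ and all $Na_Fb_F$. For large $n$, define $k_i$ by $Mr\le\beta_i^{-k_i}<\beta_iMr$, and put
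$$L_i:=y_i+\Pi\beta_i^{-k_i}\mathbb Z,\qquad Z:=\{z\in L_1:\operatorname{dist}(z,L_i)\le r/N\text{ for all }i\}.$$
These sets, and all the grids involved, have period $\Pi$.

(a) The spacing of $L_1$ is at least $Mr\ge Nr$. For $F$ with root $\beta_i$, take the least level $l$ with $b_F^l\ge\beta_i^{k_i}$. Then $\beta_i^{k_i}$ divides $b_F^l$, so for large $n$ all points of $L_i$ are endpoints of level $l$. The cells of this level are longer than $Mr/(a_Fb_F)\ge Nr$.

(b) Since $M\ge a$, we have $\beta_1^{k_1}\le b^n$, so $\beta_1^{k_1}$ divides $b^n$. All points of $L_1$ therefore have the same relative position in their level-$n$ cells, namely the fractional part of $b^n(ay_1+t)$. This is a multiple of $1/q$ but not of $1/b$, so it is at least $\eta$ away from every multiple of $1/b$. Since $y_1\notin E_G$, the digits of $y_1$ in $G$ are not eventually equal to $d$. So (b) holds for infinitely many $n$.

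(c) We claim that $|\sum_ih_i\beta_i^{k_i}|\to\infty$ as $n\to\infty$, for every non-zero $h\in\mathbb Z^s$. Otherwise $h_0+\sum_ih_i\beta_i^{k_i}=0$ for a fixed integer $h_0$ and infinitely many $n$. Discard the zero terms and pass to a subsequence along which the same minimal subsum vanishes. That subsum has at least two terms.

Divide by one of them and apply the theorem on unit equations. It follows that some $\beta_i^{k_i}$, or some $\beta_i^{k_i}/\beta_j^{k_j}$ with $i\ne j$, takes finitely many values along the subsequence. This is impossible, because all $k_i\to\infty$ and distinct roots are multiplicatively independent. The claim follows.

Now let $x$ be uniformly distributed on $J$. By the claim, all non-trivial Fourier coefficients of the law of $(\beta_i^{k_i}(x-y_i)/\Pi)_i$ modulo 1 tend to zero. So this law converges to the uniform law on the torus.

Put $\theta:=1/(2N\Pi M\max_i\beta_i)$. For large $n$, the points $x\in J$ for which all $s$ coordinates are within $\theta$ of an integer have measure at least $\theta^s|J|$. Each such $x$ is within $r/(2N)$ of every $L_i$, and hence within $r/(2N)$ of a point of $Z$. By (b), that point lies in $J$. So (c) holds for $J$, with $c:=\theta^s$. By periodicity, only finitely many $J$ need to be considered.

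Finally, (a)–(c) are decidable for each $n$, so a suitable $n$ can be found by search. ∎

The next proposition is used for both Theorem 2 and Theorem 3. For the latter, it is essential that $B$ does not depend on $n$.

**Proposition 1.** *Let $\mathcal F$ be a non-empty finite family that does not cover $G$, let $d\in\{0,b-1\}$ and let $k\in\mathbb N$. From these data we can compute an integer $B$ with the following property. Given also $n\in\mathbb N_0$, we can compute a level $n'>n$, a recursive set $\Sigma$ of $G$-cells with levels in $[n,n')$, and rational-valued functions $0\le g^-\le g^+\le B$ that are constant on the $G$-cells of level $n'$, such that:*

(P1) *$g^-$ vanishes outside $U:=\{x:A(x)-kH(x)\ge k\}$, where $A(x)$ counts the $Q\in\Sigma$ with $x\in Q$, and $H(x)$ those with $x\in Qd$.*

(P2) *$\langle g^+-g^-\rangle_J\le1/k$ for every $G$-cell $J$ of level $n$.*

(P3) *For every such $J$, every $F\in\mathcal F$ and every maximal $F$-cell $P$ of $J$, there is a $(1+1/k)$-balanced function $f$ on $P$ with $\langle f\rangle_P=1$ and $g^-\le f\le g^+$.*

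*In particular, $\langle g^-\rangle_J\ge1-1/k$.*

*Proof.* Take $\eta$ from Lemma 5. Let $b^*:=\max_Fb_F$ and $\kappa_0:=1+1/(2k)$. Choose $\delta,\gamma\le1/2$, both reciprocals of integers, such that
$$\Delta:=\frac{(b^*/2)^\delta}{1-\delta}<\sqrt{\kappa_0}\qquad\text{and}\qquad\frac{2^k\gamma}{\eta}\le\frac\eta4.$$
Let $R:=\gamma^{-1/\delta}$, and let $\psi$ be the odd function with
$$\psi(u):=\min\{1,\gamma\max\{u,1/u\}^\delta\}-1\quad\text{for }u>0.$$
It is Lipschitz, it vanishes unless $1/R<|u|<R$, and $|(\ln(1\pm\psi))'(u)|\le\delta/|u|$ almost everywhere.

*Step 1: one round.* For $N\ge4R$, and for $r$ and $Z$ as in Lemma 5, put
$$f(x):=1\pm\sum_{z\in Z}\psi\Big(\frac{x-z}r\Big),$$
with the plus sign if $d=b-1$ and the minus sign if $d=0$. The summands have disjoint supports and integral zero, and $\gamma\le f\le2$.

We show that $f$ is $\kappa_0$-balanced in every $F\in\mathcal F$, provided that $N$ is large. Move each $z$ to the nearby endpoint given by (a), and call the resulting function $\tilde f$. Let $P$ be an $F$-cell of the level in (a) or deeper. No moved point is interior to $P$, so
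$$|(\ln\tilde f)'(x)|\le\delta/\operatorname{dist}(x,\partial P)\quad\text{almost everywhere on }P.$$
With $u:=\operatorname{dist}(x,\partial P)/|P|$, the ratio of $\tilde f(x)$ to the value of $\tilde f$ at the midpoint of $P$ thus lies between $(2u)^\delta$ and $(2u)^{-\delta}$. Integration shows that the average of $\tilde f$ over any child of $P$ is within a factor $\Delta$ of the midpoint value.

At the level in (a) itself, the midpoint value is 1. So the averages over cells of this level, and over all larger cells, lie in $[1/\Delta,\Delta]$. Hence $\tilde f$ is $\Delta^2$-balanced.

Since $|f-\tilde f|\le\operatorname{Lip}(\psi)/N$ and $f,\tilde f\ge\gamma$, we can fix $N$, independently of $r$ and $Z$, such that $f$ is $\kappa_0$-balanced. This also fixes $c$.

Call a $G$-cell of length $r$ *selected* if it contains a point of $Z$. For each selected $Q$, let $Y:=1$ on $Q\setminus Qd$ and $Y:=1-k$ on $Qd$. Let $Y:=0$ elsewhere.

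By (b), we have $f\le\gamma/\eta$ on $Qd$. We also have $f\ge1$ on the part of $Q$ on the other side of $z$, which has length at least $\eta r$. Therefore
$$\int_Qf\,(2^{-Y}-1)\le r\Big(-\frac\eta2+\frac{2^k\gamma}\eta\Big)\le-\frac{\eta r}4.$$
For a $G$-cell $J'$ of level $m$, we have $\int_{J'}f\le|J'|+2Rr$. By (c), if $r$ is small enough compared with $|J'|$, then
$$\langle f\,2^{-Y}\rangle_{J'}\le1-c\eta/5.\tag4$$

*Step 2: many rounds.* Choose $L$ with $2^k(1-c\eta/6)^L\le1/(16k)$, and put
$$B:=2^{L+3},\qquad e:=1/(16kB).$$
None of these depend on $n$. Let $\ell:=1/(ab^n)$. Choose a rational $\lambda_0>0$ that is at most $e\ell/b^*$ and at most the length of the level-0 cells of every $F\in\mathcal F$.

We construct $f_1,\dots,f_L$ as in Step 1, with associated functions $Y_1,\dots,Y_L$. We use levels $n\le m_1<n_1<m_2<\dots<m_L<n_L$ in the roles of $m$ and $n$ in Lemma 5. Write $g_j:=f_1\cdots f_j$, with $g_0:=1$, and $\kappa_j:=\kappa_0+j/(2kL)$. Suppose that $g_{j-1}$ has been constructed and is $\kappa_{j-1}$-balanced in every $F\in\mathcal F$. It is Lipschitz and bounded away from zero.

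First choose $m_j$ so large that $g_{j-1}$ varies by a factor of at most $(1-c\eta/6)/(1-c\eta/5)$ on each $G$-cell of level $m_j$. The functions $Y_1,\dots,Y_{j-1}$ are constant on these cells. So for sufficiently large $n_j$, (4) gives
$$\langle g_j\,2^{-Y_1-\dots-Y_j}\rangle_J\le(1-c\eta/6)\,\langle g_{j-1}\,2^{-Y_1-\dots-Y_{j-1}}\rangle_J\tag5$$
for every $G$-cell $J$ of level $n$.

Next choose $\lambda\le\lambda_0$ such that $g_{j-1}$ varies by a factor of at most $\kappa_j/\kappa_0$ on intervals of length $b^*\lambda$. The summands of $f_j-1$ have integral zero, so every interval $I$ satisfies
$$\Big|\int_I(g_j-g_{j-1})\Big|\le4Rr\sup g_{j-1}+Rr\operatorname{Lip}(g_{j-1})|I|.$$
We can therefore take $n_j$ so large that, whenever $|I|\ge\lambda$, the integrals of $g_j$ and $g_{j-1}$ over $I$ differ by a factor of at most $\min\{\sqrt{\kappa_j/\kappa_{j-1}},(1+e)^{1/L}\}$.

Then $g_j$ is $\kappa_j$-balanced in every $F\in\mathcal F$. For siblings of length at least $\lambda$, this follows from the balance of $g_{j-1}$. For shorter siblings, it follows from the balance of $f_j$.

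Let $g:=g_L\le2^L$, and let $\Sigma$ consist of the cells selected in the $L$ rounds. Then $g$ is $(1+1/k)$-balanced in every $F\in\mathcal F$. Its average over any interval of length at least $\lambda_0$ is within a factor $1+e$ of 1. Since $Y_1+\dots+Y_L=A-kH<k$ outside $U$, (5) gives
$$\langle g\,\mathbb I_{U^c}\rangle_J\le2^k(1-c\eta/6)^L\le1/(16k).\tag6$$

*Step 3: rounding.* Choose $n'>n_L$ so large that the $G$-cells of level $n'$ have length at most $e\ell$, and that on each of them we can compute a rational $\hat g$ within a factor $1+e$ of all values of $g$.

Call such a cell an *edge cell* if it contains a point within $e\ell$ of an endpoint of its level-$n$ cell $J$. The edge cells make up a fraction of at most $4e$ of $J$. On them, put $g^-:=0$ and $g^+:=B$. On the other cells, put
$$g^+:=(1+e)^2\hat g,\qquad g^-:=(1+e)^{-2}\hat g\,\mathbb I_U.$$
On these other cells, $g^+\le8g\le B$, and inside $U$ also $g^+-g^-\le4eB$. By (6),
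$$\langle g^+-g^-\rangle_J\le4eB+4eB+8/(16k)=1/k.$$
So (P1) and (P2) hold.

For (P3), take $f:=g/\langle g\rangle_P$ if $|P|\ge\lambda_0$. A shorter maximal cell has a parent that is shorter than $e\ell$ and is not contained in $J$. It is therefore covered by edge cells, and we take $f:=1$.

All the bounds above are explicit, so all choices can be made effectively. ∎

The set $U$ can be bet on in $G$. Let $\epsilon\in(0,1)$ be rational. Start with capital 1. At each cell of $\Sigma$, multiply it by $(1+\epsilon/2)/2$ if the next digit is $d$, and by $1+\epsilon/2$ otherwise. This defines a computable test supermartingale $T_{\Sigma,\epsilon}$ for the forecast $\{p:p(d)\ge\epsilon\}$. If $(1+\epsilon/2)^k\ge2$, then for all $x\in U$,
$$T_{\Sigma,\epsilon}(G_{n'}(x))=(1+\epsilon/2)^{A(x)}2^{-H(x)}\ge(1+\epsilon/2)^k.\tag7$$

We also need to keep supermartingales on several grids small at the same time. From now on, intervals of reals are bounded, non-empty and half-open, with rational endpoints.

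An *opponent* is a triple $(F,\kappa,T)$, where $\kappa>1$ and $T$ is a positive rational multiple of a lower semicomputable test supermartingale for $\mathcal C_\kappa$ in $F$. Its *value* on an interval $J$ is
$$V(J):=\frac1{|J|}\sum_{P\text{ maximal $F$-cell of }J}T(P)\,|P|.$$
This is finite by (1), and lower semicomputable uniformly in $J$. The value of a finite list of opponents is the sum of their values.

**Lemma 6.** *Let $(F,\kappa,T)$ be an opponent, let $J_1,J_2,\dots$ be disjoint subintervals of $J$, and let $w_1,w_2,\dots\ge0$. Suppose that on each maximal $F$-cell $P$ of $J$ there is a $\kappa$-balanced function $f$ with $\langle f\rangle_P=1$ and $f\ge w_i$ on every $P\cap J_i$. Then*
$$\sum_iw_i|J_i|V(J_i)\le|J|V(J).$$

*Proof.* The maximal $F$-cells of the $J_i$ are disjoint, and each lies in a maximal $F$-cell $P$ of $J$. Apply (1) in each $P$ to the measure with density $f$, and sum over $P$. ∎

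Taking $f=1$, we find for any list of opponents that
$$\sum_i|J_i|V(J_i)\le|J|V(J).\tag8$$
In particular, $J$ contains $G$-cells of every sufficiently large level whose value is at most $V(J)$.

Given a non-empty family $\mathcal F$, call a set $X\subseteq\mathbb R$ *reachable* if the following holds. For every non-empty finite list of opponents with grids in $\mathcal F$, and every interval $J$ with $V(J)<1$, there is an interval $J'\subseteq J\cap X$ with $V(J')<1$.

**Lemma 7.** *Countably many reachable sets have a common point that is almost ML-random in every $F\in\mathcal F$.*

*Proof.* Let $T$ be a lower semicomputable test supermartingale. Let $T^{(l)}(P):=2^l$ if $T>2^l$ on some cell containing $P$, and $T^{(l)}(P):=T(P)$ otherwise. Then $T^*:=\sum_{l\ge1}2^{-l}T^{(l)}$ is a lower semicomputable test supermartingale for the same forecast. If $T$ is unbounded on $x$, then for every $l$ we have $T^*\ge l$ on all subcells of some cell containing $x$.

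List all such $T^*$, for all $F\in\mathcal F$ and all $\mathcal C_\kappa$ with $\kappa>1$. Starting from $[0,1)$, we build nested intervals and a growing list of opponents, and we keep the value of the current interval below 1. Step $j$ has three parts.

1. Add a sufficiently small multiple of the $j$-th $T^*$ to the list.
2. Pass to a subinterval inside the $j$-th reachable set.
3. Cut the interval into $M$ equal parts. At most two have the $j$-th rational number in their closure. For large $M$, (8) shows that one of the others has value below 1, and we pass to it.

The closures of the intervals shrink to an irrational $x$, which therefore lies in all the intervals. Suppose that some $T$ were unbounded on $x$. Since $x$ is interior to its cells, the value of $T^*$ on our intervals would tend to infinity, which is a contradiction. ∎

**Proof of Theorem 2.** If $\mathcal F$ is empty, take $x=\sqrt2$. All its paths are recursive and not eventually constant, so selecting or betting on known digits gives the conclusion. Assume now that $\mathcal F\ne\emptyset$.

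Recursively enumerate as $(\mathcal F_i,G_i,d_i)$, $i\ge1$, all triples to which Proposition 1 applies, listing each of them infinitely often. This enumeration does not depend on $\mathcal F$. Let $n_1:=0$. Apply Proposition 1 to the $i$-th triple with $n=n_i$ and $k=k_i:=i(n_i+i)$. Call the results $n_{i+1}$, $\Sigma_i$, $U_i$ and $g_i^\pm$.

Fix $G\notin\mathcal F$ and $d\in\{0,b-1\}$, and call $i$ *relevant* if $(G_i,d_i)=(G,d)$. We claim that for every $j$, the union of the $U_i$ over the relevant $i\ge j$ is reachable.

Consider a list of opponents and an interval $J$ with $V(J)<1$. Since $\mathcal F$ is closed, the grids in the list do not cover $G$. So there are arbitrarily large relevant $i$ for which $\mathcal F_i$ is the set of these grids. Take one so large that:

- $1+1/k_i$ is at most every $\kappa$ in the list;
- $V(J)<1-1/k_i$;
- $J$ contains a $G$-cell $J'$ of level $n_i$ with $V(J')\le V(J)$.

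By (P3) and Lemma 6, summing over the $G$-cells $Q\subseteq J'$ of level $n_{i+1}$,
$$\sum_Q\frac{|Q|}{|J'|}\,g_i^-(Q)\,V(Q)\le V(J')<\langle g_i^-\rangle_{J'}.$$
So some $Q$ has $g_i^-(Q)>0$ and $V(Q)<1$. It lies in $U_i$ by (P1), which proves the claim.

Lemma 7 now gives an $x$ that is almost ML-random in every $F\in\mathcal F$ and that, for every such pair $(G,d)$, lies in $U_i$ for infinitely many relevant $i$. Fix $(G,d)$ and a rational $\epsilon\in(0,1)$. We show that $x$ is neither CH-random nor S-random for $\{p:p(d)\ge\epsilon\}$ in $G$.

The union of the relevant $\Sigma_i$ is a recursive set of $G$-cells. If $x\in U_i$, then $\Sigma_i$ selects at least $k_i$ digits of $x$, and at most a fraction $1/k_i$ of them equal $d$. At most $n_i$ digits were selected before. The relative frequency of $d$ at level $n_{i+1}$ is therefore at most $(1+n_i)/k_i\le1/i$. So $x$ is not CH-random.

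Let $T_i:=T_{\Sigma_i,\epsilon}$ for relevant $i$, and $T_i:=1$ otherwise. Then $T:=\sum_i2^{-i}T_i$ is a computable test supermartingale, because $T_i=1$ up to level $n_i$. By (7) and $k_i\ge i^2$, we have $T(G_{n_{i+1}}(x))\ge i$ for infinitely many $i$. The function $\tau(n):=\#\{i:n_{i+1}\le n\}$ shows that $x$ is not S-random. It is then not C-random or ML-random either.

Every $\mathcal C_\kappa$ is contained in a forecast of this form, and for $b=2$ so is every interval other than $[0,1]$. This proves the theorem. ∎

### Proofs and additional material for Section 6

The grids of the opponents may now cover $G$ jointly, so no single function is available that is balanced for all of them. We use a separate function for each opponent and watch how their values are enumerated. Either we can discard a fixed part of a cell, at the price of a small increase in value, or we can discard a much smaller part at no price.

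**Lemma 8.** *Suppose we are given opponents $(F_i,\kappa_i,T_i)$, $1\le i\le m$, such that no single $F_i$ covers $G$. Suppose we are also given a $G$-cell $J$ and rationals $v\in(0,1)$, $\epsilon\in(0,1/2]$ and $\zeta>0$. Uniformly in these data, we can enumerate a set $W$ of $G$-cells inside $J$ such that:*

(i) *$\mu(\bigcup W)\le\zeta$ for every probability measure $\mu$ on $J$ that gives each child of each subcell conditional probability at least $\epsilon$;*

(ii) *if $V(J)\le v$, then $V(Q)<1$ for some $Q\in W$.*

*Property (i) holds even if the programs supplied for the $T_i$ do not describe opponents.*

*Proof.* Write $V=\sum_iV_i$ and $\kappa:=\min_i\kappa_i$. Choose, in this order:

- $N_1$ with $(1-\epsilon/2)^{N_1}\le\zeta/2$;
- a rational $\sigma\in(0,1/2)$ with $v(1+2\sigma)^{N_1}<1$;
- $k$ with $1+1/k\le\kappa$, $m/k\le\sigma$ and $(1+\epsilon/2)^k\ge2m$;
- $B$, the largest of the bounds that Proposition 1 gives for the families $\{F_i\}$, with $d=0$ and this $k$;
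- a rational $s>0$ with $1+s\le\kappa(1+s-sB)$;
- an integer $e\ge2$ with $b^{-e}<s\sigma/b$;
- $N_2$ with $(1-\epsilon^e)^{N_2}\le\zeta/2$.

We enumerate a tree of nodes $(Q,u)$, each a $G$-cell with a rational label, starting from $(J,v)$. A node is *terminal* if it has depth $N_2$, or if the label has increased $N_1$ times on the way to it. The set $W$ consists of the cells of the terminal nodes.

At a non-terminal node $(Q,u)$, apply Proposition 1 to each $\{F_i\}$, with $n$ the level of the child $Q0$. This gives functions $g_i^\pm$. Divide $Q0$ into $G$-cells of a common level on which all $g_i^\pm$ are constant, and call these *leaves*.

To *try* a leaf $L$ is to declare $(L,u)$ a successor of the node, and then to wait until the lower approximations show that $V(L)>u$. If that happens, we fix rationals $h_i(L)$ with
$$0\le h_i(L)\le V_i(L)\qquad\text{and}\qquad\sum_ih_i(L)=u.$$
We regard the $h_i$ as step functions. The node is handled as follows.

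1. Try all leaves on which some $g_i^-$ is positive.
2. If all these waits end and $\sum_i\langle g_i^-h_i\rangle_{Q0}\ge(1-2\sigma)u$, call the node *costly*. Declare the children of $Q$ other than $Q0$ successors, with label $(1+2\sigma)u$, and stop.
3. If all these waits end and the inequality fails, try the remaining leaves. If those waits end too, consider the cells $e$ levels below $Q$ that lie outside $Q0$. Declare all but one of them successors, with label $u$.

*Proof of (ii).* It suffices to show that a non-terminal node with $V(Q)\le u$ has a successor $(Q',u')$ with $V(Q')\le u'$. Indeed, all labels are at most $v(1+2\sigma)^{N_1}<1$.

If a wait never ends, the leaf in question is such a successor.

If the node is costly, then (P3) and Lemma 6, applied to each opponent separately, give
$$V(Q0)\ge\sum_i\langle g_i^-h_i\rangle_{Q0}\ge(1-2\sigma)u.$$
By (8), the values of the other $b-1$ children add up to at most $(b-1+2\sigma)u$. So one of them is at most $(1+2\sigma)u$.

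Suppose finally that step 3 is completed. Let $f$ be a function from (P3) for $F_i$. Then $1+s-sf$ has average 1 and is at least $1+s-sg_i^+$. Its values lie in $[1+s-sB,1+s]$, so it is positive and $\kappa$-balanced, by the choice of $s$. Lemma 6 and (P2) give
$$\begin{aligned}
V(Q0)&\ge\sum_i\langle(1+s-sg_i^+)h_i\rangle_{Q0}\\
&=(1+s)u-s\sum_i\langle g_i^-h_i\rangle_{Q0}-s\sum_i\langle(g_i^+-g_i^-)h_i\rangle_{Q0}\\
&\ge(1+s)u-s(1-2\sigma)u-smu/k\ \ge\ (1+s\sigma)u.
\end{aligned}$$
If all successors outside $Q0$ had value above $u$, then (8) would give
$$V(Q)\ge\frac{(1+s\sigma)u}b+\Big(1-\frac1b-b^{-e}\Big)u>u,$$
a contradiction.

*Proof of (i).* Consider the tree that is eventually enumerated. The successors of each node $(Q,u)$ are disjoint subcells of $Q$. We bound the conditional probability, given $Q$, of their union.

- If a wait never ends, they all lie in $Q0$, so it is at most $1-\epsilon$.
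- If step 3 is completed, they miss a cell $e$ levels below $Q$, so it is at most $1-\epsilon^e$.
- Suppose that the node is costly. By (P1), (7) and Markov's inequality, the set $\{g_i^->0\}$ has conditional probability at most $1/(2m)$ given $Q0$. So the successors miss at least half the mass of $Q0$, and the probability is at most $1-\epsilon/2$.

All three bounds are at most $1-\epsilon^e$. The nodes of depth $N_2$ therefore have total mass at most $(1-\epsilon^e)^{N_2}\le\zeta/2$.

By induction on $j$, the union of the nodes with at least $j$ costly proper ancestors has mass at most $(1-\epsilon/2)^j$. Labels increase only on leaving a costly node. So the other terminal nodes have total mass at most $(1-\epsilon/2)^{N_1}\le\zeta/2$. This argument used no property of the $T_i$. ∎

**Proof of Theorem 3.** If $\mathcal F$ is empty, take $x=\sqrt2$. Otherwise, fix $G\notin\mathcal F$ and a rational $\kappa'\ge1$, and put $\epsilon:=1/(b\kappa')$. Every $p\in\mathcal C_{\kappa'}$ gives each digit probability at least $\epsilon$.

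Recursively enumerate, by $j=1,2,\dots$, all tuples that consist of a $G$-cell $J$, a rational $v\in(0,1)$, and a non-empty finite list of triples $(F_i,\kappa_i,\text{program})$ in which $\kappa_i>1$ and no $F_i$ covers $G$. Let $W_l$ be the union over $j$ of the sets that Lemma 8 enumerates for the $j$-th tuple, with $\zeta=2^{-l-j}$.

By (i), the $W_l$ satisfy the hypothesis of Lemma 2 for $\mathcal C_{\kappa'}$ in $G$.

Each set $\bigcup W_l$ is also reachable. Indeed, take a list of opponents with grids in $\mathcal F$, and an interval of value below 1. By (8), the interval contains a $G$-cell $J$ with $V(J)\le v$ for some rational $v\in(0,1)$. Since $\mathcal F$ is singly closed, no grid in the list covers $G$. So these data form one of our tuples, and (ii) supplies the required cell.

Apply Lemma 7 to the sets $\bigcup W_l$, for all $G\notin\mathcal F$, all $\kappa'$ and all $l$. The resulting $x$ is almost ML-random in every grid of $\mathcal F$. By Lemma 2, in every other grid it is ML-random for no $\mathcal C_{\kappa'}$. ∎
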